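# Common noise acting on probability-valued strategies: an entropy criterion and the horizon log n / n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider backward–forward agent systems whose strategies are probability measures on a compact metric space $U$. We ask whether the common Brownian motion may also drive the strategies when the coefficients are only Lipschitz for the bounded-Lipschitz norm. Solvability of the strategy equation from all initial data forces its drift to satisfy the positivity condition usually imposed, and forces its noise to have replicator form. The forward equation is pathwise unique for all such coefficients, time dependence allowed, if and only if $\int_0^1 dr/(r\mathcal N(r))=\infty$, where $\mathcal N$ is the packing number of $U$. In particular, uniqueness can fail for $U=[0,1]$. For the coupled system with $n$ strategies, unit Lipschitz constant and fixed state dimension, the guaranteed horizon of well-posedness has exact order $\log n/n$ as $n\to\infty$. For every infinite $U$, some coefficients give non-uniqueness on arbitrarily short intervals.

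## 1. Introduction

Models in which an agent has a state in $\mathbb R^d$ and a mixed strategy in $\mathcal P(U)$ were developed in [1, 11]. Their analysis takes place in the Banach space generated by $\mathcal P(U)$ under the bounded-Lipschitz norm. It rests on a Lipschitz condition for the strategy drift $F$, on conservation of mass, and on the requirement
$$F(\lambda)+\delta\lambda\ge0\quad\text{for some constant }\delta. \tag{P}$$
Baldi and Morandotti [3] add Brownian noise to the states. D'Onofrio and Melchor Hernandez [6] also allow a random perturbation of the labels. In [9], Melchor Hernandez lets the state solve a backward equation driven by a common Brownian motion $B$. Well-posedness is proved there for every compact $U$, on a horizon depending only on the Lipschitz constants.

The strategy equation of [9] has no stochastic integral, although a shock shared by all agents could act on their strategies directly. We therefore study, for $i=1,\dots,N$,
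$$
\begin{cases}
\displaystyle Y^i_t=\xi^i+\int_t^T H(\Xi^i_s)\,ds-\int_t^T Z^i_s\,dB_s,\\[2mm]
\displaystyle \mu^i_t=\bar\mu^i_0+\int_0^t F(\Xi^i_s)\,ds+\sum_{l=1}^d\int_0^t G_l(\Xi^i_s)\,dB^l_s,
\end{cases}\tag{1.1}
$$
where $\Xi^i=(Z^i,(Y^i,\mu^i),\nu^N)$ and $\nu^N=\frac1N\sum_i\delta_{(Y^i,\mu^i)}$. The case $G=0$ is the system of [9]. We also study the forward equation alone:
$$d\mu_t=F(t,\mu_t)\,dt+\sum_{l=1}^dG_l(t,\mu_t)\,dB^l_t.\tag{1.2}$$
Our question is this: *for which strategy spaces does the Lipschitz theory survive the addition of $G$?*

For finitely many strategies, (1.2) is an ordinary SDE, as in the stochastic replicator dynamics of [10]. Short-time contraction for finite-dimensional backward–forward systems goes back to [2]. For measure-valued equations, Kurtz and Xiong [8] prove uniqueness when the function multiplying the measure is itself pointwise Lipschitz, a stronger requirement than ours. It is also known that Itô's $L^2$ estimate fails in Banach spaces without type 2 [14], which is why [13] strengthens the Lipschitz condition. The failure of an estimate does not decide uniqueness on the compact set $\mathcal P(U)$. To our knowledge, no criterion in terms of $U$ has been given.

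The first result identifies the admissible coefficients.

**Theorem (Informal statement of Theorem 3.1).** *For coefficients that are $L$-Lipschitz in the measure and continuous in time, (1.2) has weak solutions from all initial data exactly when $F$ and $G_l$ have zero mass, $F(\lambda)\ge -L\lambda$ and $|G_l(\lambda)|\le L\lambda$.*

Thus (P) is necessary, and it always holds with $\delta=L$. A linear precedent is the inequality $A+\|A\|\ge0$ for bounded generators of positive semigroups on Banach lattices [12]. Here the field is nonlinear and the norm is not a lattice norm. The theorem also bounds the coefficients in total variation, which is needed for the next result.

**Theorem (Informal statement of Theorem 3.2).** *All admissible Lipschitz equations (1.2), time dependence allowed, are pathwise unique if and only if*
$$\int_0^1\frac{dr}{r\,\mathcal N(r)}=\infty,\tag{1.3}$$
*where $\mathcal N(r)$ is the largest number of points of $U$ at mutual distances at least $r$.*

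The backward equation changes the answer.

**Theorem (Informal statement of Theorem 3.3).** *For admissible coefficients with unit Lipschitz constant, fixed $d$ and a large number $n$ of strategies, the guaranteed horizon for (1.1) has order $\log n/n$, whatever the metric on $U$. If $U$ is infinite, there is no guaranteed horizon.*

One mechanism explains both thresholds. By a theorem of Dilworth, Kutzarova and Ostrovskii [5, Theorem 3.1], measures on $2n$ points contain a well-complemented copy of $\ell_1^n$. Divide a time interval of length $\tau$ into $n$ pieces, and let a noise of amplitude $a$ act along a new basis vector on each piece. The resulting displacement has size $a\sqrt{n\tau}$. A Lipschitz noise can therefore double a perturbation in time of order $1/n$.

In the forward equation, a perturbation can grow from zero when the doubling times are summable over all scales, which is the failure of (1.3). In the coupled system, the backward equation returns the perturbation to time zero with a loss polynomial in $n$. About $\log n$ doublings compensate for that loss.

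Section 2 fixes the setting and proves three lemmas. The theorems are stated in Section 3 and proved in Section 4. Section 5 treats examples, including the adaptive-strategy model of [9] with noisy payoffs.

## 2. Preliminaries

### 2.1. Probability measures

Throughout, $(U,d_U)$ is a compact metric space with at least two points. Put $\|\phi\|_{\rm Lip}=\|\phi\|_\infty+{\rm Lip}(\phi)$, and write $\|\cdot\|$ for the dual, or bounded-Lipschitz, norm. Let $\mathscr F(U)$ be the closed span of $\mathcal P(U)$ for this norm.

The set $\mathcal P(U)$ is compact, and finitely supported measures are dense in it. Signed measures satisfy
$$\|\sigma\|\le\|\sigma\|_{\rm TV},\qquad \|f\sigma\|\le\|f\|_{\rm Lip}\|\sigma\|.$$
By the Riesz theorem, an element of $\mathscr F(U)$ that is nonnegative on nonnegative Lipschitz functions is a nonnegative measure.

A set is *$r$-separated* if its points are at mutual distances at least $r$. Since $\mathcal N$ is monotone, (1.3) is equivalent, for each $b>1$, to $\sum_k1/\mathcal N(b^{-k})=\infty$.

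### 2.2. Our setting

Filtrations satisfy the usual conditions. A *solution* of (1.2) is a continuous adapted $\mathcal P(U)$-valued process that satisfies the equation after pairing with each Lipschitz function. A *weak solution* is a solution on some filtered probability space carrying a Brownian motion.

For (1.1) we use the augmented filtration $(\mathcal F_t)$ of $B$. The data are $\xi^i\in L^2(\mathcal F_T;\mathbb R^d)$ and deterministic $\bar\mu_0^i\in\mathcal P(U)$. In a solution, $Y^i$ is continuous and adapted, $Z^i$ is predictable, and
$$\mathbb E\sup_t|Y^i_t|^2+\mathbb E\int_0^T|Z^i_t|^2dt<\infty.$$
The equation for $\mu^i$ is understood as for (1.2).

### 2.3. Assumptions

Call $V:\mathcal P(U)\to\mathscr F(U)$ *inward* if, for every $\lambda$, we have $\langle V(\lambda),1\rangle=0$ and
$$\langle V(\lambda),\phi\rangle\ge0\quad\text{for every Lipschitz }\phi\ge0\text{ with }\langle\lambda,\phi\rangle=0.$$
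Call it *tangent* if both $V$ and $-V$ are inward. Let $L>0$.

**A1** (for (1.2)). The maps $F,G_l:[0,T]\times\mathcal P(U)\to\mathscr F(U)$ are continuous, and $L$-Lipschitz in the second variable.

**A2** (for (1.1)). The maps $H,F,G_l$ are defined on $\mathbb R^{d\times d}\times(\mathbb R^d\times\mathcal P(U))\times\mathcal P_1(\mathbb R^d\times\mathcal P(U))$. They are $L$-Lipschitz for the distance
$$|z-z'|+|x-x'|+\|\lambda-\lambda'\|+\mathcal W_1(\Psi,\Psi').$$
Here $H$ takes values in $\mathbb R^d$, and $F,G_l$ take values in $\mathscr F(U)$.

**A3.** As functions of $\lambda$, with the other variables fixed, $F$ is inward and each $G_l$ is tangent.

### 2.4. Auxiliary lemmas

**Lemma 2.1.** *Let $g_1,\dots,g_d$ be square-integrable progressive processes in a normed space of dimension at most $n$. Then*
$$\mathbb E\sup_{t\le T}\Big\|\sum_l\int_0^tg_l\,dB^l\Big\|^2\le4n\,\mathbb E\int_0^T\sum_l\|g_l\|^2dt.$$

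*Proof.* John's theorem [7] gives a Euclidean norm with $|v|\le\|v\|\le\sqrt n\,|v|$. Apply Doob's inequality and Itô's isometry in that norm. ∎

The next lemma adapts the nearest-neighbour construction of [5]. It turns the $\ell_1^n$ basis into tangent fields defined on all of $\mathcal P(U)$.

**Lemma 2.2.** *Let $0<r,m\le1$, and let $S\subset U$ be $r$-separated with $3n$ points. Set $\chi_u=(1-4d_U(u,\cdot)/r)^+$ for $u\in S$, and $K=640\,r^{-3}m^{-4}$. There are Lipschitz functions $\phi_j$ and fields $e_j(\lambda)=f_j(\lambda)\lambda$, $1\le j\le n$, with $f_j(\lambda)\in C(U)$, such that:*

*(a) $\|\sum_j\pm\phi_j\|_{\rm Lip}\le2$ for all choices of signs, and hence $\sum_j|\langle\sigma,\phi_j\rangle|\le2\|\sigma\|$.*

*(b) $\langle e_j(\lambda),1\rangle=0$ and $\|e_j(\lambda)\|\le12$. In particular, $e_j$ is tangent.*

*(c) $\langle e_j(\lambda),\phi_i\rangle=0$ for $i\ne j$. The number $\langle e_j(\lambda),\phi_j\rangle$ lies in $[0,1]$, and equals $1$ if $\langle\lambda,\chi_u\rangle\ge m$ for all $u\in S$.*

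*(d) $\|f_j(\lambda)\|_\infty\le K$, and both $f_j$ (in the supremum norm) and $e_j$ are $K$-Lipschitz.*

*(e) On the set of $\lambda\in\mathcal P(S)$ giving mass at least $m$ to every point of $S$, the field $e_j$ equals a constant $\bar e_j$ with $\|\bar e_j\|_{\rm TV}\le8/r$.*

*Proof.* Let $\bar d=\min(d_U,1)$. Join each point of $S$ to one of its $\bar d$-nearest neighbours in $S$. Every subgraph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colourable.

Take $u_1,\dots,u_n$ of one colour, and let $v_j$ be the chosen neighbour of $u_j$. No $v_j$ is among the $u_i$. Put $R_j=\bar d(u_j,v_j)\ge r$ and
$$\phi_j=\min\{R_j/4,\ (R_j/2-\bar d(u_j,\cdot))^+\}.$$
For $i\ne j$ we have $\bar d(u_i,u_j)\ge(R_i+R_j)/2$. Hence the sets $\{\phi_j>0\}$ are disjoint, and $\phi_i(u)+\phi_j(v)\le\bar d(u,v)$ whenever both terms are positive. Every signed sum is thus 1-Lipschitz and bounded by $1/4$, which gives (a).

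With $A=\langle\lambda,\chi_{u_j}\rangle$ and $A'=\langle\lambda,\chi_{v_j}\rangle$, define
$$f_j(\lambda)=\frac4{R_j}\,\frac{A'\chi_{u_j}-A\chi_{v_j}}{\max(AA',m^2)}.$$
The function $\phi_i$ equals $R_i/4$ on the support of $\chi_{u_i}$. It vanishes on the support of $\chi_u$ for every other $u\in S$. This proves (c). Part (e) holds with $\bar e_j=4(\delta_{u_j}-\delta_{v_j})/R_j$.

The measure $e_j(\lambda)$ is a difference of two probability measures, on the supports of $\chi_{u_j}$ and $\chi_{v_j}$, multiplied by a number in $[0,4/R_j]$. For $u,v$ in these two supports and $\|\phi\|_{\rm Lip}\le1$, we have $|\phi(u)-\phi(v)|\le2\bar d(u,v)\le3R_j$. This proves (b).

Finally, $\|\chi_u\|_{\rm Lip}\le5/r$. The two scalar coefficients in $f_j$ are therefore bounded by $4r^{-1}m^{-2}$ and are $60r^{-2}m^{-4}$-Lipschitz. Thus
$$\|f_j(\lambda)\|_{\rm Lip}\le40r^{-2}m^{-2},\qquad\|f_j(\lambda)-f_j(\lambda')\|_{\rm Lip}\le600r^{-3}m^{-4}\|\lambda-\lambda'\|,$$
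and (d) follows. ∎

**Lemma 2.3.** *Let $f(t,\omega,\lambda)\in C(U)$ be progressive and uniformly bounded, with $\langle\lambda,f(t,\lambda)\rangle=0$. Suppose that*
$$\|f(t,\lambda)-f(t,\lambda')\|_\infty\le K_t\|\lambda-\lambda'\|$$
*for a finite, nondecreasing, left-continuous adapted process $K$. Then $d\mu_t=f(t,\mu_t)\mu_t\,dB^1_t$ has a solution from any $\lambda^*\in\mathcal P(U)$. If two such coefficients agree up to a stopping time, so do the solutions constructed below.*

*Proof.* We use the standard square-root substitution. For a unit vector $\psi\in L^2(\lambda^*)$, put $\hat f(\psi)=f(t,\psi^2\lambda^*)$. Since $\|\psi^2\lambda^*-\psi'^2\lambda^*\|\le2\|\psi-\psi'\|_2$, the maps $\hat f(\psi)\psi$ and $\hat f(\psi)^2\psi$ are bounded and $C(1+K_t)$-Lipschitz on the unit sphere. Their positively 1-homogeneous extensions have Lipschitz constants of the same form.

Consider
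$$d\psi=\tfrac12\hat f(\psi)\psi\,dB^1-\tfrac18\hat f(\psi)^2\psi\,dt,\qquad\psi_0=1.$$
By the Lipschitz theory in Hilbert spaces [4], localized to $\{K_t\le k\}$, it has a solution, unique up to any stopping time. Itô's formula gives $d(\phi\psi,\psi)=(\phi\hat f(\psi)\psi,\psi)\,dB^1$ for bounded $\phi$. Taking $\phi=1$ shows that $\|\psi_t\|_2=1$. Hence $\mu_t=\psi_t^2\lambda^*$ is the required solution. ∎

## 3. Our results

**Theorem 3.1 (Admissible coefficients).** *Under A1, the following are equivalent.*

*(i) For all $t_0\in[0,T)$ and $\lambda\in\mathcal P(U)$, equation (1.2) has a weak solution on $[t_0,T]$ starting from $\lambda$.*

*(ii) A3 holds.*

*(iii) The values of $F$ and $G_l$ are signed measures of zero mass, and*
$$F(t,\lambda)\ge-L\lambda,\qquad -L\lambda\le G_l(t,\lambda)\le L\lambda .$$

The bound on $F$ is attained by $F(\lambda)=L(\delta_v-\lambda)$. The bound on $G_l$ says that $G_l=f_l\lambda$ with $|f_l|\le L$ and $\int f_l\,d\lambda=0$, which is the replicator form. All the coefficients have total variation at most $2L$.

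**Theorem 3.2 (Entropy criterion).**

*(a) Suppose that (1.3), A1 and A3 hold. On every stochastic basis and for every initial measure, (1.2) has exactly one solution. It is adapted to the filtration of $B$.*

*(b) Suppose that (1.3) fails. There are $\lambda^*\in\mathcal P(U)$ and a jointly Lipschitz map $G:[0,\infty)\times\mathcal P(U)\to\mathscr F(U)$, tangent at each time, such that*
$$d\mu_t=G(t,\mu_t)\,dB^1_t,\qquad\mu_0=\lambda^*,$$
*has two solutions adapted to the filtration of $B^1$. One is constant. Almost surely, the other differs from $\lambda^*$ at all sufficiently small positive times.*

**Theorem 3.3 (Horizon of the coupled system).**

*(a) There is $c=c(L,d)>0$ with the following property. If $U$ has $n$ points, A2 and A3 hold, and $T\le c\log n/n$, then (1.1) has exactly one solution for every $N$ and all data.*

*(b) There are absolute constants $C,n_0$ with the following property. If $U$ has at least $n\ge n_0$ points, there are coefficients satisfying A2 with $L=1$ and A3, and deterministic data, for which (1.1) has at least two solutions for every $T\in[C\log n/n,\,1]$.*

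*(c) If $U$ is infinite, there is one choice of coefficients satisfying A2 and A3 such that, for every $T\in(0,1]$, some deterministic data give at least two solutions.*

The coefficients in (b) and (c) do not depend on $(z,\Psi)$, so these conclusions hold for every $N$.

## 4. Proofs

### Proof of Theorem 3.1

*Step 1: (i) implies (ii).* Let $\phi\ge0$ be Lipschitz with $\langle\lambda,\phi\rangle=0$, and put $X_h=\langle\mu_{t_0+h},\phi\rangle\ge0$. The coefficients are bounded and continuous. Hence $\mathbb EX_h/h\to\langle F(t_0,\lambda),\phi\rangle$ as $h\downarrow0$, so this limit is nonnegative.

Moreover, $X_h/\sqrt h$ converges in law to a centred Gaussian of variance $\sum_l\langle G_l(t_0,\lambda),\phi\rangle^2$. That Gaussian is nonnegative, so its variance is zero. The same argument applied to $\langle\mu_{t_0+h},1\rangle-1=0$ gives the mass conditions. Continuity covers $t_0=T$.

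*Step 2: (ii) implies (iii).* It suffices to show that $V(\lambda)+L\lambda\ge0$ for every inward $L$-Lipschitz field $V$. By approximation, we may take $\lambda=\sum_im_i\delta_{u_i}$ finitely supported and test against a strictly positive Lipschitz function $\phi$.

Choose $v_i\ne u_i$, and put $r_i=d_U(u_i,v_i)$ and $\beta_i=(1-d_U(u_i,\cdot)/r_i)^+$. If $u_i$ is isolated, let $v_i$ be a nearest other point, so that $\beta_i=\mathbf 1_{\{u_i\}}$. For the remaining indices take $r_i$ small. We can then arrange that the sets $\{\beta_i>0\}$ are disjoint and that $\phi(u_i)\beta_i\le\phi$.

The function $\phi-\sum_i\phi(u_i)\beta_i$ is nonnegative and vanishes on the support of $\lambda$. Therefore
$$\langle V(\lambda),\phi\rangle\ge\sum_i\phi(u_i)\langle V(\lambda),\beta_i\rangle .$$
The probability measure $\lambda_i=\lambda+m_i(\delta_{v_i}-\delta_{u_i})$ satisfies $\langle\lambda_i,\beta_i\rangle=0$, so $\langle V(\lambda_i),\beta_i\rangle\ge0$. Since $V$ has zero mass,
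$$\langle V(\lambda),\beta_i\rangle\ge\langle V(\lambda)-V(\lambda_i),\beta_i-\tfrac12\rangle\ge-Lm_i\|\delta_{u_i}-\delta_{v_i}\|\Big(\frac12+\frac1{r_i}\Big)\ge-Lm_i.$$
The last inequality holds because $\|g\|_{\rm Lip}\ge(\frac12+\frac1{r_i})|g(u_i)-g(v_i)|$ for every Lipschitz $g$. Thus $\langle V(\lambda),\phi\rangle\ge-L\langle\lambda,\phi\rangle$.

*Step 3: approximate solutions.* Assume (iii), and take $t_0=0$ to simplify notation. Call a continuous adapted $\mathcal P(U)$-valued process an *$\varepsilon$-solution* if $d\mu=b\,dt+\sum_lg_l\,dB^l$, where $b,g_l$ are progressive signed measures of total variation at most $2L$, and
$$\mathbb E\int_0^T\Big(\|b_t-F(t,\mu_t)\|^2+\sum_l\|g_{l,t}-G_l(t,\mu_t)\|^2\Big)dt\le\varepsilon^2.$$

Take a grid $t_i=ih$ with $Lh\le1/2$. Let $\sigma_i$ be the first time after $t_i$ at which $\sum_l|B^l_t-B^l_{t_i}|=1/(2L)$. Starting from $\lambda$, define on $[t_i,t_{i+1}]$
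$$\mu^h_t=\mu^h_{t_i}+(t-t_i)F(t_i,\mu^h_{t_i})+\sum_lG_l(t_i,\mu^h_{t_i})(B^l_{t\wedge\sigma_i}-B^l_{t_i}).$$
By (iii), this is a probability measure. Also $\mathbb E\|\mu^h_t-\mu^h_{t_i}\|^2\le Ch$ and $\mathbb P(\sigma_i<t_{i+1})\le Ch$. The coefficients are uniformly continuous, so $\mu^h$ is an $\varepsilon_h$-solution with $\varepsilon_h\to0$.

*Step 4: (iii) implies (i).* Countably many Lipschitz functions embed the compact set $\mathcal P(U)$ in $\mathbb R^{\mathbb N}$. For each of them, $\langle\mu^h,\phi\rangle$ has bounded Itô coefficients. By Kolmogorov's criterion, the laws of $(\mu^h,B)$ are tight on path space.

Let $(\mu,B)$ be a limit in law, and put
$$M_t=\langle\mu_t-\lambda,\phi\rangle-\int_0^t\langle F(s,\mu_s),\phi\rangle ds.$$
Uniform fourth moments and $\varepsilon_h\to0$ allow passage to the limit in the martingale identities. In the filtration of $(\mu,B)$, the process $B$ is thus Brownian and $M$ is a continuous martingale with
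$$d[M]=\sum_l\langle G_l,\phi\rangle^2dt,\qquad d[M,B^l]=\langle G_l,\phi\rangle\,dt.$$
Hence $M-\sum_l\int\langle G_l,\phi\rangle dB^l$ has zero quadratic variation, and $\mu$ is a weak solution. ∎

### Proof of Theorem 3.2

*Step 1: proof of (a).* Fix $r>0$, a maximal $r$-separated set $S$, and $n=\mathcal N(r)$. Let $(\omega_u)_{u\in S}$ be a Lipschitz partition of unity with $\omega_u=0$ outside the ball of radius $r$ about $u$. The operator $\Pi\sigma=\sum_u\langle\sigma,\omega_u\rangle\delta_u$ has rank at most $n$ and satisfies
$$\|\sigma-\Pi\sigma\|\le r\|\sigma\|_{\rm TV}.\tag{4.1}$$

Let $\Delta$ be the difference of two $\varepsilon$-solutions on one basis with the same initial value. Put $D(t)=(\mathbb E\sup_{s\le t\wedge T}\|\Delta_s\|^2)^{1/2}$. By (4.1),
$$\|\Delta_s\|\le\|\Delta_t\|+4r+\|\Pi\Delta_s-\Pi\Delta_t\|.$$
By (4.1) and A1, each Itô coefficient of $\Pi\Delta$ has norm at most $L\|\Delta\|+4Lr$, plus the errors of the two approximate solutions. Lemma 2.1 now gives, for $\tau\le1$ and some $C=C(L,d)\ge1$,
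$$D(t+\tau)\le D(t)+4r+C\sqrt{n\tau}\,\big(D(t+\tau)+r\big)+C\sqrt n\,\varepsilon.$$
For $\tau=1/(4C^2n)$, this yields
$$D(t+\tau)\le2D(t)+9r+2C\sqrt n\,\varepsilon.$$

Take $r=12^{-k}$ and $\tau_k=1/(4C^2\mathcal N(12^{-k}))$. For $\varepsilon$ small enough, depending on $k$,
$$D(t)\le12^{-k}\quad\Longrightarrow\quad D(t+\tau_k)\le12^{-(k-1)}.$$
Given $k_0$, condition (1.3) provides $k_1$ with $\sum_{k_0<k\le k_1}\tau_k\ge T$. Start from $D(0)=0$ and apply the implication for $k=k_1,k_1-1,\dots,k_0+1$. We obtain $D(T)\le12^{-k_0}$ for all sufficiently small $\varepsilon$.

By Theorem 3.1, solutions are $0$-solutions, so pathwise uniqueness follows. The same estimate shows that the processes $\mu^h$ are Cauchy in $L^2(\Omega;C([0,T];\mathscr F(U)))$. Their limit solves (1.2) and is adapted to the filtration of $B$.

*Step 2: the coefficient in (b).* Suppose (1.3) fails. Fix $k_0\ge9$ with $\mathcal N(2^{-k_0})\ge3$. For $k\ge k_0$, put
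$$n_k=\min\{\lfloor\mathcal N(2^{-k})/3\rfloor,\ k^2\},\qquad\text{so that }\sum_k1/n_k<\infty.$$
Choose a $2^{-k}$-separated set $S_k$ of $3n_k$ points, and let
$$\lambda^*=\sum_{k\ge k_0}2^{k_0-1-k}\,{\rm Unif}(S_k).$$
Each point of $S_k$ has $\lambda^*$-mass at least $2^{-k}/(3k^2)\ge2\cdot4^{-k}$.

Apply Lemma 2.2 to $S_k$ with $r=2^{-k}$ and $m=4^{-k}$. This gives $\chi_{k,u}$, $\phi_{k,j}$ and $e_{k,j}$, with $K=640/a_k$, where $a_k=2^{-11k}$.

Set $\Lambda=(40\cdot2^{11})^2$, $t_k=\sum_{i\ge k}\Lambda/n_i$ and $J_k=(t_{k+1},t_k]$. Divide $J_k$ into $n_k$ equal intervals. Let $\gamma_{k,j}$ be the symmetric tent function of height one on the $j$th interval. For $t\in J_k$, define $a(t)=a_k$ and
$$G^0(t,\lambda)=a_k\sum_j\gamma_{k,j}(t)\,e_{k,j}(\lambda),\qquad G(t,\lambda)=\min\Big\{1,\frac{\|\lambda-\lambda^*\|}{a_k}\Big\}\,G^0(t,\lambda).$$
Both maps are zero at all other times.

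The field $G$ is tangent. Since $\|G^0\|\le12a_k$ on $J_k$, it is $652$-Lipschitz in $\lambda$. It vanishes at the endpoints of the subintervals, and its time slopes are at most $24a_kn_k^2/\Lambda$, which is bounded in $k$. Thus $G$ is jointly Lipschitz. The constant $\lambda^*$ is a solution.

*Step 3: escape from $\lambda^*$.* Let $\mu^0$ solve $d\mu^0=G^0(t,\mu^0)\,dB^1$ from $\lambda^*$, as in Lemma 2.3. We claim that, almost surely,
$$\|\mu^0_t-\lambda^*\|\ge a(t)\quad\text{for all sufficiently small }t>0.\tag{4.2}$$

Put $c_{k,j}(t)=\langle\mu^0_t-\lambda^*,\phi_{k,j}\rangle$ and $\zeta_{k,j}=\int\gamma_{k,j}\,dB^1$. Let $s_{k,j}\in\{\pm1\}$ be the sign of $c_{k,j}(t_{k+1})$, with ${\rm sign}(0)=1$. For fixed $k$, the variables $s_{k,j}\zeta_{k,j}$ are independent centred Gaussians of variance $\Lambda/(3n_k^2)$. Also define
$$\Phi_k=\tfrac12\sum_j{\rm sign}(c_{k,j}(t_k))\,\phi_{k,j}.$$
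This function is $\mathcal F_{t_k}$-measurable, ranges over a finite set, and satisfies $\|\Phi_k\|_{\rm Lip}\le1$.

For $k>k_0$, consider three events.

1. *For all $u\in S_k$ and $t\le t_k$, $|\langle\mu^0_t-\lambda^*,\chi_{k,u}\rangle|\le4^{-k}$.* Each of these martingales has integrand at most $60\cdot2^ka_k$. By Doob's inequality, the event fails with probability at most $Ck^22^{-16k}$.

2. *The sum $\sum_j(s_{k,j}\zeta_{k,j})^+$ is at least $\sqrt\Lambda/10$.* Its mean is $\sqrt{\Lambda/(6\pi)}\ge\sqrt\Lambda/5$, and its variance is at most $\Lambda/(3n_k)$. The event fails with probability at most $34/n_k$.

3. *For all $t\in J_{k-1}$, $|\langle\mu^0_t-\mu^0_{t_k},\Phi_k\rangle|\le a_{k-1}$.* This martingale has integrand at most $12a_{k-1}$. The event fails with probability at most $144\Lambda/n_{k-1}$.

By the Borel–Cantelli lemma, almost surely all three events hold for all large $k$. On the first, Lemma 2.2(c) and the local property of stochastic integrals give
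$$c_{k,j}(t_k)=c_{k,j}(t_{k+1})+a_k\zeta_{k,j},\qquad\text{so}\qquad|c_{k,j}(t_k)|\ge a_k(s_{k,j}\zeta_{k,j})^+.$$
The second event then gives
$$\langle\mu^0_{t_k}-\lambda^*,\Phi_k\rangle\ge a_k\sqrt\Lambda/20=2a_{k-1}.$$
With the third, $\|\mu^0_t-\lambda^*\|\ge a_{k-1}$ throughout $J_{k-1}$. This proves (4.2).

*Step 4: the second solution.* By (4.2), the stopping time
$$\rho=t_{k_0}\wedge\inf\{t\in(0,t_{k_0}]:\|\mu^0_t-\lambda^*\|<a(t)\}$$
is almost surely positive. Consider the random coefficient equal to $G^0$ for $t\le\rho$ and to $G$ for $t>\rho$. Its density satisfies Lemma 2.3 with $K_t=640+640\,\mathbf 1_{\{t>\rho\}}/a(\rho)$.

The resulting solution $\mu$ agrees with $\mu^0$ up to $\rho$. For $t<\rho$ we have $G^0(t,\mu_t)=G(t,\mu_t)$. Hence $\mu$ solves the equation with coefficient $G$ at all times, and $\mu_t\ne\lambda^*$ on $(0,\rho)$. ∎

### Proof of Theorem 3.3

*Step 1: the forward system on a finite space.* Let $U$ have $n$ points, and identify $\mathcal P(U)$ with the simplex in $\mathbb R^n$. Fix predictable square-integrable inputs $(Y^i,Z^i)_{i\le N}$. In the forward coefficients, including in $\nu^N$, replace each $\mu^i$ by its Euclidean projection $P\mu^i$ onto the simplex. The resulting Lipschitz SDE has a unique solution, and each $\mu^i$ keeps total mass one.

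For a vector $\mu$ of mass one, $P\mu=(\mu-s)^+$ for some $s\ge0$. Thus $\mu^i(u)<0$ implies $(P\mu^i)(u)=0$. By A3, that coordinate then has nonnegative drift and zero diffusion. Itô's formula applied to $(\mu^i(u)^-)^3$ shows that $\mu^i(u)\ge0$. The original forward system therefore has a unique probability-valued solution.

*Step 2: proof of (a).* Let $T\le1$. Given the inputs and the solution from Step 1, let $(Y'^i,Z'^i)$ solve the backward equation with terminal value $\xi^i$ and frozen driver $h^i=H(\Xi^i)$. Solutions of (1.1) correspond exactly to fixed points of $(Y,Z)\mapsto(Y',Z')$.

For two inputs, write $\Delta$ for differences and put
$$I=\frac1N\sum_i\mathbb E\int_0^T(|\Delta Y^i|^2+|\Delta Z^i|^2)\,dt,\qquad w(t)=\frac1N\sum_i\mathbb E\|\Delta\mu^i_t\|^2.$$
Define $I'$ in the same way for the outputs. Pairing agents by index bounds the squared distance between the empirical measures by $\frac2N\sum_i(|\Delta Y^i|^2+\|\Delta\mu^i\|^2)$. Lemma 2.1 and A2 therefore give
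$$w(t)\le Cn\Big(I+\int_0^tw\Big),\qquad\text{hence}\qquad I+\int_0^Tw\le e^{CnT}I.\tag{4.3}$$

For frozen drivers, [9, Lemma 2.2] gives
$$\mathbb E\sup_t|\Delta Y'^i_t|^2+\mathbb E\int_0^T|\Delta Z'^i|^2dt\le5T\,\mathbb E\int_0^T|\Delta h^i|^2dt.$$
Consequently $I'\le CTe^{CnT}I$ for some $C=C(L,d)\ge1$. If $T\le\log n/(2Cn)$, the factor is at most $\frac12n^{-1/2}\log n<1$. Banach's fixed-point theorem proves (a).

*Step 3: the coefficients in (b).* We take $N=d=1$. For larger $d$, use only the first coordinates of $Y$ and $B$.

Let $p=\lfloor(n-3)/6\rfloor$. Choose $S\subset U$ with $3(2p+1)$ points and $r\le1$ such that $S$ is $r$-separated. Put $\lambda^*={\rm Unif}(S)$ and $m=1/(2|S|)$. Apply Lemma 2.2, indexing its output by $j=0,\dots,2p$.

Let $\mathcal B_i=\{1,\dots,p\}$ for even $i$, and $\mathcal B_i=\{p+1,\dots,2p\}$ for odd $i$. The functions
$$\ell_i(\lambda)=\sum_{j\in\mathcal B_i}|\langle\lambda-\lambda^*,\phi_j\rangle|$$
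are 2-Lipschitz.

Set $\eta=1/48$ and $\tau=6\pi/(\eta^2p)$. Let $q$ be the least positive integer with
$$2^q(\eta\tau/2)^2>1.\tag{4.4}$$
Then $q\le2\log_2p+1$. For $n\ge n_0$, we thus have $T_p:=(q+2)\tau\le C\log n/n\le1$. Fix $T\in[T_p,1]$.

Let $W_i=[i\tau,(i+1)\tau]$. Let $\gamma_0$ and $\gamma_{q+1}$ be the tents of height one on $W_0$ and $W_{q+1}$. For $1\le i\le q$, divide $W_i$ into $p$ equal intervals carrying tents $\gamma_{i,j}$, $j\in\mathcal B_i$.

For small $0<a\le\alpha$, introduce the clock $\theta(\lambda)=\langle\lambda-\lambda^*,\phi_0\rangle/\alpha$ and define
$$
\begin{aligned}
F(x,\lambda)&=\alpha e_0(\lambda)+\eta\,\gamma_0(\theta(\lambda))\,(|x|\wedge a)\,e_1(\lambda),\\
G(\lambda)&=\eta\sum_{i=1}^q\sum_{j\in\mathcal B_i}\gamma_{i,j}(\theta(\lambda))\,(\ell_{i-1}(\lambda)\wedge a)\,e_j(\lambda),\\
H(\lambda)&=\eta\,\gamma_{q+1}(\theta(\lambda))\,(\ell_q(\lambda)\wedge a).
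\end{aligned}
$$
These coefficients satisfy A3.

Choose $\alpha$ so that $\alpha K\le1/4$ and $16\alpha/r<m$. The term $\alpha e_0$ contributes at most $1/4$ to the Lipschitz constant. At most one tent is nonzero at a time, so varying the truncated factors contributes at most $24\eta=1/2$. Every other contribution is $O(a)$ once $\alpha$ is fixed. Hence A2 holds with $L=1$ for small $a$. We take the data $\xi=0$ and $\bar\mu_0=\lambda^*$.

*Step 4: reduction to a scalar equation.* For $y\in[0,a]$, replace $x$ by the constant $y$ in the forward equation. The coefficients restrict to $\mathcal P(S)$. As in Step 1, there is a unique $\mathcal P(S)$-valued solution $\mu^y$, and it depends continuously on $y$ in $L^2$.

On $[0,\tau]$, Lemma 2.2(e) gives the deterministic formula
$$\mu^y_t=\lambda^*+\alpha t\,\bar e_0+\eta y\Big(\int_0^t\gamma_0\Big)\bar e_1,\qquad\theta(\mu^y_t)=t.$$
By Lemma 2.2(c), $\theta(\mu^y_t)$ is always nondecreasing. Hence the term containing $x$ vanishes for $t\ge\tau$. The process $\mu^y$ depends only on Brownian increments after $\tau$, and $H(\mu^y_t)=0$ for $t\le\tau$. Therefore
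$$Y_t:=\mathbb E\Big[\int_t^TH(\mu^y_s)\,ds\ \Big|\ \mathcal F_t\Big]$$
is constant on $[0,\tau]$, with value
$$\Gamma(y):=\mathbb E\int_0^TH(\mu^y_s)\,ds.$$

If $\Gamma(y)=y$, then $F(Y_t,\mu^y_t)=F(y,\mu^y_t)$ for all $t$. Martingale representation then yields a solution of (1.1) with $Y_0=y$. The function $\Gamma$ is continuous, $\Gamma(0)=0$, and $\Gamma(a)\le\eta a<a$. It remains to show that $\Gamma(y)>y$ for some small $y>0$.

*Step 5: amplification.* Define processes $c_j$, $1\le j\le2p$, starting from zero, and put $X_i=\sum_{j\in\mathcal B_i}|c_j((i+1)\tau)|$. On $W_0$ only $c_1$ moves, with $dc_1=\eta\gamma_0\,dt$. On $W_i$, for $1\le i\le q$, only the coordinates in $\mathcal B_i$ move, with
$$dc_j=\eta X_{i-1}\gamma_{i,j}\,dB.$$
Afterwards all coordinates stay constant.

We have $X_0=\eta\tau/2$. A centred Gaussian $\zeta$ satisfies $\mathbb E|c+\zeta|\ge\mathbb E|\zeta|$ for every constant $c$. Hence
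$$\mathbb E[X_i\mid\mathcal F_{i\tau}]\ge\eta X_{i-1}\,p\sqrt{\frac2\pi\cdot\frac\tau{3p}}=2X_{i-1},$$
and $\mathbb EX_q\ge2^q\eta\tau/2$.

By Lemma 2.2(c), (e) and uniqueness on $\mathcal P(S)$,
$$\mu^y_t=\lambda^*+\alpha t\,\bar e_0+y\sum_{j\ge1}c_j(t)\,\bar e_j$$
until the right side gives mass $m$ to a point of $S$ or $y\sum_j|c_j|$ reaches $a$. For almost every $\omega$, neither happens before $T$ once $y$ is small enough. For such $y$,
$$\int_0^TH(\mu^y_s)\,ds=y\,\frac{\eta\tau}2X_q.$$
Fatou's lemma and (4.4) give
$$\liminf_{y\downarrow0}\frac{\Gamma(y)}y\ge2^q\Big(\frac{\eta\tau}2\Big)^2>1.$$
So $\Gamma$ has a fixed point in $(0,a)$ as well as at zero. This proves (b).

*Step 6: proof of (c).* If $U$ is infinite, the construction gives coefficients $(H_p,F_p,G_p)$ for every large $p$. They are bounded by one, and both solutions satisfy $|Y|\le a\le1/4$.

Let $\kappa:\mathbb R\to[0,1]$ be 4-Lipschitz, equal to one on $[-\frac14,\frac14]$ and zero outside $(-\frac12,\frac12)$. Define
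$$(H,F,G)(x,\lambda)=\sum_p\kappa(x-p)\,(H_p,F_p,G_p)(x-p,\lambda).$$
These coefficients satisfy A3, and A2 with $L=5$. Given $T\in(0,1]$, choose $p$ with $T_p\le T$. Take $\xi=p$ and the corresponding initial measure. Translating $Y$ by $p$ in the two solutions above gives two solutions for these data. ∎

## 5. Application: strategy spaces and noisy payoffs

We first evaluate the criterion on subsets of the line. For $U=[0,1]$ we have $\mathcal N(r)\ge1/r$, so Theorem 3.2(b) applies. For $\beta>0$, let
$$U_\beta=\{0\}\cup\{e^{-k^\beta}:k\ge1\}.$$
At most $(\log(1/r))^{1/\beta}$ points of $U_\beta$ lie in $[r,1]$. For small $r$, the points with $k^\beta\le\frac12\log(1/r)$ are $r$-separated. Hence $\mathcal N(r)\asymp(\log(1/r))^{1/\beta}$.

All equations (1.2) satisfying A1 and A3 are therefore well posed on $U_\beta$ exactly when $\beta\ge1$, although the spaces $U_\beta$ are all homeomorphic. For $\beta\ge1$, the non-uniqueness in Theorem 3.3(c) is caused by the backward coupling.

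For finite strategy sets, a stronger Lipschitz condition removes the dependence of the horizon on $n$.

**Corollary 5.1.** *Let $U$ be finite and $H$ be $L$-Lipschitz. Suppose that $F=f_0\lambda$ and $G_l=f_l\lambda$, where each $f_l(z,(x,\lambda),\Psi)\in C(U)$, $0\le l\le d$, has zero $\lambda$-mean, is bounded by $L$, and is $L$-Lipschitz in the supremum norm. Then (1.1) is uniquely solvable on a horizon depending only on $L$ and $d$.*

*Proof.* Step 1 of the proof of Theorem 3.3 applies. Each $\mu^i(u)$ is a constant times a stochastic exponential. Thus $\psi^i=\sqrt{\mu^i}$ lies on the unit sphere of $\ell^2(U)$ and solves
$$d\psi^i=\Big(\frac12f_0-\frac18\sum_{l\ge1}f_l^2\Big)\psi^i\,dt+\frac12\sum_{l\ge1}f_l\psi^i\,dB^l.$$
Put $w=\frac1N\sum_i\mathbb E\|\Delta\psi^i\|_2^2$. Since $\|\Delta\mu^i\|\le2\|\Delta\psi^i\|_2$, Itô's isometry gives (4.3) for this $w$, without the factor $n$. The contraction factor becomes $CTe^{CT}$, with $C=C(L,d)$. ∎

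This applies to the adaptive-strategy model of [9, Section 5] with an added common payoff shock
$$G(\lambda)(u)=\lambda(u)\Big(\sigma_u-\sum_v\lambda(v)\sigma_v\Big).$$
For the discrete metric, $\|f\|_{\rm Lip}\le3\|f\|_\infty$. The constant $L$ is therefore controlled by a uniform bound on the model parameters and on the $\sigma_u$. Under such a bound, the horizon is independent of both the number of agents and the number of strategies.

## 6. Conclusion

Without noise in the strategy equation, the short-time theory of [9] is the same for every compact $U$. With a Lipschitz noise, there are three regimes for admissible coefficients.

| Strategy space | Forward equation (1.2) | Coupled system (1.1) |
|---|---|---|
| $n$ points | always well posed | guaranteed horizon of order $\log n/n$ (for $L=1$, fixed $d$, large $n$) |
| infinite, (1.3) holds | always well posed | uniqueness can fail on arbitrarily short horizons |
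| (1.3) fails | weak solutions exist, but uniqueness can fail | uniqueness can fail on arbitrarily short horizons |

The coefficient in Theorem 3.2(b) depends on time, and we have not determined whether (1.3) remains necessary for autonomous forward equations. For infinite $U$, our counterexamples for (1.1) concern uniqueness and leave general existence open. We have also not treated the large-population limit with noisy strategies.
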